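\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper, left=3cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{The Exact Memory Demand of Reservoir Memory Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reservoir memory machines add a write-once memory to an echo state network. They are known to simulate any Moore machine with $L$ states, using $L$ memory rows and classifiers with up to exponentially many prototypes. However, this does not tell us how much memory a given Moore machine requires. In this work, we determine that amount exactly. For reservoirs with fading memory and classifiers with a margin, the least number of rows that suffices to track the state equals a combinatorial parameter of the Moore machine, which we call its anchor number. With fewer rows, the margin decays exponentially in the input length under every addressing strategy. The optimum is attained by a single contractive reservoir for all machines over an alphabet, and also by a machine-specific reservoir of linear size with linear classifiers. If only the outputs have to be reproduced, we show that the same formula holds for reduced, strongly connected machines and that the optimum is computable for all machines.
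\end{abstract}

\section{Introduction}

Reservoir memory machines (RMMs) are echo state networks that can store their current state in an external memory and return to it later \cite{RMM}. This mechanism overcomes a basic limitation of contractive networks, which forget everything but a recent window of their input \cite{DMM}. In particular, the main theorem of Paaßen, Schulz, Stewart, and Hammer \cite[Theorem~2]{RMM} states that an RMM can simulate any Moore machine. However, their construction spends one memory row on every state, accesses the memory in every step, and relies on nearest neighbor classifiers with one prototype for every cycle-free input. In this work, we ask how much of this is needed.

Our answer rests on the observation that a reservoir can handle most of a Moore machine by itself. It only needs help if the same word loops at two different states, because repeating this word erases the difference between them. It therefore suffices to store a set of states that meets all such pairs of loops. Further, stored states that never occur in the same run can share a row. We prove that these two savings are the only possible ones. This replaces the upper bound of $L$ rows with an exact formula for every Moore machine. Its value is $L-1$ in the worst case, but it can be zero or one for arbitrarily large machines.

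This paper contributes:
\begin{itemize}
\item a simulation theorem with the optimal number of rows for every Moore machine, including a matching lower bound for arbitrary addressing strategies (Theorem~\ref{thm:main}),
\item a realization of this optimum with linear classifiers, $mL$ neurons for $m$ letters, and margin $1/(2L)$ (Theorem~\ref{thm:linear}),
\item a determination of the optimum when only outputs matter (Theorems~\ref{thm:connected} and~\ref{thm:computable}), and
\item proofs that minimizing the number of rows is NP-hard and that the cubic window length of our simulation cannot be avoided (Theorems~\ref{thm:np} and~\ref{thm:cubic}).
\end{itemize}

\section{Background and Related Work}

\subsection{Finite State Machines}

Throughout, $\A = (Q, \Sigma, \Gamma, \delta, q_0, \rho)$ is a Moore machine with $L = |Q|$ states, $m = |\Sigma|$ letters, and output function $\rho : Q \to \Gamma$. We write $\delta_w : Q \to Q$ for the map induced by a word $w$ and set $\Delta(w) = \delta_w(q_0)$. The \emph{run} on $x_1 \cdots x_T$ is the sequence $q_0, \ldots, q_T$ with $q_t = \Delta(x_1 \cdots x_t)$. We assume that every state is reachable from $q_0$. A \emph{component} is a strongly connected component of the transition graph. We call $\A$ \emph{reduced} if for any $p \neq q$ there is a word $w$ with $\rho(\delta_w(p)) \neq \rho(\delta_w(q))$. The prefixes of a word include the empty word $\varepsilon$ and the word itself.

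Machines whose state is determined by a bounded suffix of the input are called definite \cite{Definite}. Their counterpart for partial transition functions are the local automata of symbolic dynamics, in which distinct cycles carry distinct labels \cite{Symbolic}. A classic argument on pairs of states shows that local automata synchronize after quadratically many letters (see \cite{Delay}). Our Lemma~\ref{lma:pairs} is a direct adaptation of this argument. The idea of giving special treatment to a set of vertices that breaks cycles is also familiar from circuit testing \cite{Scan}.

\subsection{Reservoirs and Fading Memory}

We identify letters with their one-hot codes in $\R^m$. A \emph{reservoir} \cite{ESN} with $n$ neurons consists of an initial state $\vec h_0 \in \R^n$ and a map
\begin{equation}
f(x, \vec h) = \sigma\big(\bm{U} \cdot x + \bm{W} \cdot \vec h + \vec b\big), \label{eq:rnn}
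\end{equation}
where $\sigma : \R \to \R$ acts on each coordinate. It encodes words via $F(\varepsilon) = \vec h_0$ and $F(wx) = f(x, F(w))$. Given a norm on $\R^n$, we call the reservoir \emph{fading} if there are $D > 0$ and $C \in (0, 1)$ with
\begin{equation}
\lVert F(uw) - F(vw) \rVert \leq D \cdot C^{|w|} \qquad \text{for all } u, v, w \in \Sigma^*. \label{eq:fading}
\end{equation}
This covers every \emph{contractive} reservoir, i.e.\ one where all maps $f(x, \cdot)$ are $C$-Lipschitz, because its states stay within distance $\max_x \lVert f(x, \vec h_0) - \vec h_0 \rVert / (1 - C)$ of $\vec h_0$.

Hammer and Tiňo \cite{DMM} showed that contractive networks behave like definite machines. Without fading memory, recurrent networks can implement all finite state machines \cite{Minsky}, and the required number of neurons is well studied \cite{ADO,Indyk}. Output feedback is another way to escape from fading memory \cite{Feedback}. In these models, the state is kept alive in the neurons, so the question of external memory does not arise.

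\subsection{Reservoir Memory Machines}

An RMM with $r$ rows consists of a reservoir, an address classifier $c : \R^n \to \{0, \ldots, r\}$, and an output function $g$ on $\R^n$ \cite{RMM}. It computes preliminary states $\tilde h_0 = \vec h_0$ and $\tilde h_t = f(x_t, \vec h_{t-1})$, addresses $a_t = c(\tilde h_t)$, states
\begin{equation}
\vec h_t = \begin{cases}
\tilde h_t & \text{if } a_t = 0, \\
\tilde h_{t'} \text{ with } t' = \min \{ i \geq 0 \mid a_i = a_t \} & \text{otherwise,}
\end{cases} \label{eq:rmm}
\end{equation}
and outputs $g(\vec h_t)$. In other words, the first occurrence of a nonzero address \emph{writes} the corresponding row and every later occurrence \emph{reads} it. In \cite{RMM}, unwritten rows are marked by the zero vector, which is the same as long as that vector is not itself stored.

A reservoir is \emph{$(\tau, \epsilon)$-distinguishing} if $F$ keeps distinct words of length at most $\tau$ at distance at least $\epsilon$. Theorem~2 of \cite{RMM} states that every $(L, \epsilon)$-distinguishing reservoir extends to an RMM with $L$ rows such that $a_t = q_t$ and $g(\vec h_t) = \rho(q_t)$ on all inputs. Theorem~1 of the same paper shows that a contractive reservoir without memory cannot recognize $ab^*$ with a continuous output function. Later work reached the deterministic context-free languages by replacing the memory with an unbounded stack \cite{RSM}. For RMMs, we are not aware of a better general upper bound than $L$ rows, or of a lower bound beyond one row.

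\section{Method}

We proceed in four steps. We first reduce RMMs to a model that operates on words. We then prove our main result, realize it with linear classifiers, and finally turn to the case where only outputs matter.

\subsection{Symbolic Controllers}

\begin{dfn}[Robust simulation]
An RMM \emph{simulates} $\A$ if $g(\vec h_t) = \rho(q_t)$ for all inputs and all $t \geq 0$. It \emph{tracks} $\A$ if $g(\vec h_t) = q_t$ instead. It has \emph{margin} $\epsilon$ if, across all inputs, any two preliminary states with different addresses and any two states with different outputs are at least $\epsilon$ apart. It is \emph{robust} if it has a fading reservoir and a positive margin.
\end{dfn}

Tracking yields simulation by composing $g$ with $\rho$. It is also what the construction of \cite{RMM} achieves, with $g = c$ and margin $\epsilon$. Both parts of robustness are needed to make our question meaningful. Without fading memory, the reservoir alone can implement $\A$. Without a margin, any injective $F$ lets us put the entire computation into $g$.

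\begin{dfn}[Controllers]
A \emph{controller} with $r$ rows consists of an address map $\hat c : \Sigma^* \to \{0, \ldots, r\}$ and an output map $\hat g$ on $\Sigma^*$. It operates like an RMM with words in place of vectors: $\tilde w_0 = \varepsilon$, $\tilde w_t = w_{t-1} x_t$, $a_t = \hat c(\tilde w_t)$, the \emph{current word} $w_t$ is selected as in Equation~\ref{eq:rmm}, and the output is $\hat g(w_t)$.

A word is \emph{fresh} if no two of its prefixes have the same nonzero address. Let $E$ be the set of fresh words and let $E^+ = \{\varepsilon\} \cup E \Sigma \supseteq E$. We write $u \sim_\tau v$ if $u = v$ or if $u$ and $v$ have a common suffix of length $\tau$. The controller has \emph{horizon} $\tau$ if $u \sim_\tau v$ implies $\hat c(u) = \hat c(v)$ for $u, v \in E^+$, and implies $\hat g(u) = \hat g(v)$ for $u, v \in E$.
\end{dfn}

Note that $\sim_\tau$ is an equivalence relation with finitely many classes and that it is preserved by appending a letter. We will often use that at most $r$ proper prefixes of a word in $E^+$ have a nonzero address. The next lemma plays the role of the cycle reduction in \cite[Lemma~1]{RMM}.

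\begin{lma}\label{lma:fresh}
The words that occur as $w_t$ on some input are exactly those in $E$. The words that occur as $\tilde w_t$ are exactly those in $E^+$.
\begin{proof}
We claim that, after each step, every prefix $v$ of the current word or of a stored word with $\hat c(v) > 0$ is the content of row $\hat c(v)$. Indeed, a read creates no new prefix. Any other step creates at most the prefix $\tilde w_t$, which is written if its address is nonzero. Since a row holds only one word, $w_t$ is fresh. Conversely, a fresh input causes no read and is thus its own current word. The second statement follows from the first.
\end{proof}
\end{lma}

Once we use the address zero, fresh words can be arbitrarily long. We therefore need a version of the distinguishing property that applies to the end of long words.

\begin{dfn}[$(\tau, \epsilon)$-resolving reservoirs]
For $\epsilon > 0$, a reservoir is \emph{$(\tau, \epsilon)$-resolving} if $\lVert F(u) - F(v) \rVert \geq \epsilon$ whenever $u \not\sim_\tau v$.
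\end{dfn}

For example, a linear delay line with $m \tau$ neurons and decay factor $1 - 1/\tau$ is contractive and $(\tau, \frac{1}{3})$-resolving. Part c) of the next lemma gives further examples. It is the fractal encoding known from networks with small weights \cite{Bias}.

\begin{lma}\label{lma:transfer}
a) For a robust RMM with margin $\epsilon$, the controller $(c \circ F, g \circ F)$ produces the same addresses and outputs. It has horizon $\tau$ whenever $D C^\tau < \epsilon$.

b) For a controller with horizon $\tau$, every $(\tau, \epsilon)$-resolving reservoir extends to an RMM with margin $\epsilon$ that produces the same addresses and outputs. For a controller where all words in $E^+$ have length at most $\tau$, the same holds for every $(\tau, \epsilon)$-distinguishing reservoir.

c) Let $\sigma = \tanh$, let $\vec h_0 = \vec 1$, and let $\bm{W}$ be invertible with $\lVert \bm{W} \rVert_2 < 1$ and $2 \sqrt{n} \lVert \bm{W} \rVert_2 < \lVert \bm{U} x - \bm{U} x' \rVert_2$ for all letters $x \neq x'$. Then the reservoir is contractive, and for every $\tau$ it is $(\tau, \epsilon)$-resolving for some $\epsilon > 0$.
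\begin{proof}
a) Induction yields $\tilde h_t = F(\tilde w_t)$ and $\vec h_t = F(w_t)$. By Lemma~\ref{lma:fresh}, the margin of $c$ thus applies to $F(E^+)$ and that of $g$ to $F(E)$. The claim follows from Equation~\ref{eq:fading}.

b) In both cases, the sets $\{F(w) \mid w \in E^+, \hat c(w) = a\}$ for different $a$ are at least $\epsilon$ apart. Let $c$ return the label of the nearest set, and define $g$ likewise from $E$ and $\hat g$. Induction and Lemma~\ref{lma:fresh} again yield $\tilde h_t = F(\tilde w_t)$ and $\vec h_t = F(w_t)$.

c) Contractivity holds because $\tanh$ is $1$-Lipschitz. The maps $f(x, \cdot)$ are continuous injections of $[-1, 1]^n$ into itself. Their images are pairwise disjoint by assumption and do not contain $\vec h_0$. Hence, the images of the cube under the words of length $\tau$, together with the points $F(w)$ for $|w| < \tau$, are finitely many pairwise disjoint compact sets. Each class of $\sim_\tau$ is mapped into its own such set, so we can take $\epsilon$ as the least distance between them.
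\end{proof}
\end{lma}

Accordingly, robust RMMs and controllers with a finite horizon have the same capabilities for every number of rows.

\subsection{Memory Demand}

We now define the parameter that governs the number of rows.

\begin{dfn}[Anchor number]
A \emph{twin cycle} of $\A$ is a triple $(p, p', w)$ of two states $p \neq p'$ and a nonempty word $w$ with $\delta_w(p) = p$ and $\delta_w(p') = p'$. Its states are all states visited when reading $w$ from $p$ or from $p'$. An \emph{anchor set} is a set $S \subseteq Q$ that contains a state of every twin cycle. The \emph{height} of a set $S \subseteq Q$ is the largest number of distinct states of $S$ on a single run. The \emph{anchor number} $\mu(\A)$ is the least height of an anchor set.
\end{dfn}

For instance, the minimal machine for $ab^*$ has a start state, an accepting state, and a sink. The last two form a twin cycle with the word $b$, and either of them alone is an anchor set. Hence, $\mu(\A) = 1$. In general, any $L - 1$ states form an anchor set, so $\mu(\A) \leq L - 1$. For a strongly connected machine, the height of a set is simply its size.

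\begin{lma}\label{lma:pairs}
Let $S$ be an anchor set and let $B = \binom{L - |S|}{2} + 1$. Let $p_1, \ldots, p_j$ and $p'_1, \ldots, p'_j$ be paths in $\A$ with the same label and $p_i \neq p'_i$ for all $i$. If $\{p_i, p'_i\}$ meets $S$ for at most $k$ indices $i$, then $j < (k + 1) B$.
\begin{proof}
The other indices form at most $k + 1$ intervals. Suppose that an unordered pair $\{p, p'\}$ occurs twice in one interval, with the word $w$ read in between. Then $(p, p', ww)$ is a twin cycle that avoids $S$, which is impossible. So each interval has at most $B - 1$ indices, and $j \leq k + (k + 1)(B - 1) < (k+1)B$.
\end{proof}
\end{lma}

We are now ready for our main result.

\begin{thm}\label{thm:main}
For every Moore machine $\A$, the least number of rows of a robust RMM that tracks $\A$ is exactly $\mu(\A)$. More precisely:

a) Let $S$ be an anchor set of height $r$ and let $\tau = (2r + 1) \big( \binom{L - |S|}{2} + 1 \big) = O(L^3)$. Then every $(\tau, \epsilon)$-resolving reservoir extends to an RMM with $r$ rows and margin $\epsilon$ that tracks $\A$.

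b) If $S$ even meets every cycle of $\A$, the same holds for every $(\tau', \epsilon)$-distinguishing reservoir, where $\tau' = r + (r + 1)(L - |S|)$.

c) Consider Equation~\ref{eq:rmm} with a fading reservoir and $r < \mu(\A)$ rows, where $a_t$ may be an arbitrary function of $x_1, \ldots, x_t$. Then, for every $\tau \geq 1$, there are two inputs of length at most $(r + 1)(\tau + L) + L$ that lead to different states of $\A$ but to reservoir states at distance at most $D C^\tau$.
\begin{proof}
a) We first assign rows to states, as in Mirsky's theorem \cite{Mirsky}. Fix a linear order on each component. Let $p \prec q$ if $p$ precedes $q$ in the same component, or if $q$ lies in another component that is reachable from $p$. This is a strict partial order. Any two distinct states on a run are comparable, and every chain lies on some run. For $q \in S$, let $\kappa(q) \in \{1, \ldots, r\}$ be the size of the largest chain in $S$ with maximum $q$. For $q \notin S$, let $\kappa(q) = 0$. Then distinct states of $S$ on the same run have distinct values of $\kappa$.

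Consider the controller $\hat c = \kappa \circ \Delta$, $\hat g = \Delta$. We show $\Delta(\tilde w_t) = \Delta(w_t) = q_t$ by induction. This is clear for $t = 0$. For $t > 0$, the hypothesis gives $\Delta(\tilde w_t) = q_t$, so we only need to consider a read $w_t = \tilde w_{t'}$ with $t' < t$. In that case $\kappa(q_{t'}) = \kappa(q_t) > 0$ and hence $\Delta(w_t) = q_{t'} = q_t$. So the controller tracks $\A$.

Next, suppose that $u, v \in E^+$ have a common suffix of length $\tau$ but $\Delta(u) \neq \Delta(v)$. In both runs, consider the $\tau$ states directly before the letters of this suffix. These form two equally labelled paths, which differ at every position because $\A$ is deterministic. Each path visits $S$ at most $r$ times, because each visit is a proper prefix with nonzero address. Lemma~\ref{lma:pairs} yields $\tau < (2r + 1) B = \tau$, a contradiction. So the controller has horizon $\tau$, and Lemma~\ref{lma:transfer}b applies.

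b) We use the same controller. The run on a fresh word consists of at most $r$ visits to $S$ and at most $r + 1$ stretches outside of $S$. No stretch repeats a state, so the run has at most $\tau'$ entries. Hence, all words in $E^+$ have length at most $\tau'$, and Lemma~\ref{lma:transfer}b applies again.

c) Let $\ell = \tau + L$ and $T = (r + 1) \ell + L$, and assume that there are no such inputs. We will construct an anchor set of height at most $r$, contradicting $r < \mu(\A)$. For an input $u$, let
\begin{equation*}
R(u) = \{ q_t \mid 0 \leq t \leq |u|,\ a_t > 0 \}.
\end{equation*}
This set can only grow when we extend $u$. If $|u| \leq T$, then $|R(u)| \leq r$, because $a_{t'} = a_t > 0$ implies $\vec h_{t'} = \vec h_t$ and thus, by assumption, $q_{t'} = q_t$. We call $u$ \emph{saturated} for a component $Z$ if $|u| \leq T - \ell$, $\Delta(u) \in Z$, and $R(uv) = R(u)$ for all $v$ with $|v| \leq \ell$ and $\Delta(uv) \in Z$.

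First, let $Z_1, \ldots, Z_k$ be the components traversed by some run, in order. We claim that there are inputs $u_1, \ldots, u_k$, each a prefix of the next, such that $u_i$ is saturated for $Z_i$. Start with the empty input. While in $Z_i$, append words of length at most $\ell$ that stay in $Z_i$ and enlarge $R$, for as long as this is possible. Call the result $u_i$ and, if $i < k$, move on to $Z_{i+1}$ with at most $|Z_i|$ letters. An $(r + 1)$st enlargement in this process would give an input of length at most $T$ with $|R| > r$. So there are at most $r$ enlargements in total and $|u_i| \leq r \ell + L = T - \ell$, which proves the claim. In particular, every component has a saturated input.

Second, choose for every component $Z$ a saturated input $u_Z$ that minimizes $|R(u_Z) \cap Z|$, and let $S = \bigcup_Z (R(u_Z) \cap Z)$. For any run, with $Z_i$ and $u_i$ as above, we obtain
\begin{equation*}
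\sum_{i=1}^k |S \cap Z_i| \leq \sum_{i=1}^k |R(u_i) \cap Z_i| \leq |R(u_k)| \leq r .
\end{equation*}
So $S$ has height at most $r$.

Third, suppose that a twin cycle $(p, p', w)$ avoids $S$, and let $s$ be the prefix of $w^\tau$ of length $\tau$. Let $Z$ be the component of $p$ and choose $v$ with $|v| < L$ and $\Delta(u_Z v) = p$. The input $u_Z v s$ has length at most $T$, and its run stays in $Z \setminus S$ while reading $s$. By saturation, $R(u_Z v s) \cap Z = S \cap Z$, so the last $\tau$ addresses are zero. Every state produced by Equation~\ref{eq:rmm} is the image of some word under $F$. Hence, the final reservoir state has the form $F(ys)$. In the same way, $p'$ yields an input with final reservoir state $F(y's)$. These two vectors are at most $D C^\tau$ apart. However, $\delta_s(p) \neq \delta_s(p')$, because $w^\tau$ fixes both $p$ and $p'$. This contradicts our assumption, so $S$ is an anchor set, and c) follows.

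Finally, a) and Lemma~\ref{lma:transfer}c provide a robust RMM with $\mu(\A)$ rows, whereas c) with $D C^\tau < \epsilon$ excludes any margin $\epsilon > 0$ with fewer rows.
\end{proof}
\end{thm}

For $S = Q$, part b) has $\tau' = r \leq L$ and thus recovers the simulation of \cite{RMM} under the original hypothesis. Part a) asks more of the reservoir, but any one reservoir from Lemma~\ref{lma:transfer}c, even with a single neuron, serves all machines over its alphabet. The proof also supplies the teaching signal that RMM training requires, namely $a_t = \kappa(q_t)$.

Part c) shows that the transition at $\mu(\A)$ is abrupt. With $\mu(\A)$ rows, one margin works for all input lengths. With fewer rows, the margin on inputs up to length $T$ decays exponentially in $T$, even if a teacher provides the addresses at test time. This also excludes tracking with a continuous output function, which would be uniformly continuous on the bounded set of states.

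\subsection{Linear Classifiers}

So far, our classifiers are of nearest neighbor type, as in \cite{RMM}. We now reach the same number of rows with \emph{linear classifiers}, which compute an affine score for each label and return the label with the largest score, breaking ties by a fixed order. We use Minsky's layout of one neuron per state and letter \cite{Minsky}, but make it fading. In each step, the network starts a weak hypothesis in every state and lets all hypotheses decay, slightly faster in anchor states. Only the correct hypothesis can avoid these states for long.

\begin{thm}\label{thm:linear}
a) Every Moore machine $\A$ is tracked by a robust RMM with $\mu(\A)$ rows, $mL$ rectified linear neurons, linear classifiers $c$ and $g$, and margin $1/(2L)$ in the $1$-norm. Equation~\ref{eq:fading} holds with $D = 2$ and $1/(1 - C) = O(L^4)$.

b) If a single reservoir can be extended, for each binary Moore machine with at most $2k + 1$ states, to an RMM with linear $g$ that tracks it, then $n \geq 2^{k/2} - 1$.
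\begin{proof}
a) Let $S$ be an anchor set of height $r = \mu(\A)$. We take $B$, $\tau = (2r+1)B$, $\kappa$, and the controller from Theorem~\ref{thm:main}a, and set
\begin{equation*}
C = 1 - \frac{1}{12 L \tau}, \qquad \beta = \frac{1 - C}{L}, \qquad \theta = \frac{r}{r + 1}, \qquad
\lambda_p = \begin{cases} C \theta & \text{if } p \in S, \\ C & \text{otherwise.} \end{cases}
\end{equation*}
Note that $\theta^r \geq \frac{1}{3}$, where $0^0 = 1$. We index the neurons by $Q \times \Sigma$ and let $z_q(\vec h) = \sum_x h_{q, x}$. Let $\vec h_0$ be the unit vector of some neuron $(q_0, x)$, and define
\begin{equation*}
f(x', \vec h)_{q, x} = \max \Big\{ 0,\ [x' = x] - 1 + \sum_{p \,:\, \delta_x(p) = q} \big( \lambda_p z_p(\vec h) + \beta \big) \Big\}.
\end{equation*}
This has the form of Equation~\ref{eq:rnn}, because the indicator $[x' = x]$ is a coordinate of the input. On the set $K = \{ \vec h \geq 0 \mid \lVert \vec h \rVert_1 \leq 1 \}$, the terms $\lambda_p z_p + \beta$ are nonnegative and add up to at most $C + L \beta = 1$. So the neurons with $x \neq x'$ are zero, and those with $x = x'$ equal the displayed sum. Consequently, $f(x', \cdot)$ maps $K$ into itself and is $C$-Lipschitz on $K$ in the $1$-norm. This gives Equation~\ref{eq:fading} with $D = 2$.

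Now let $w \in E^+$ have length $T$ and run $q_0, \ldots, q_T$. Unrolling the recursion writes the numbers $z_q = z_q(F(w))$ as sums of nonnegative contributions. The initial state contributes $\lambda_{q_0} \cdots \lambda_{q_{T-1}}$ to $z_{q_T}$. Further, for every $j \in \{1, \ldots, T\}$, each of the $L$ paths $p_0, \ldots, p_j$ labelled by the last $j$ letters of $w$ contributes $\beta \lambda_{p_1} \cdots \lambda_{p_{j-1}}$ to $z_{p_j}$. The sequence $q_0, \ldots, q_{T-1}$ visits $S$ at most $r$ times. Counting only contributions along the run, we obtain
\begin{equation*}
z_{q_T} \geq \theta^r \Big( C^T + \beta \sum_{j=1}^T C^{j-1} \Big) = \theta^r \Big( C^T + \frac{1 - C^T}{L} \Big) \geq \frac{1}{3L}.
\end{equation*}
A path with $p_j \neq q_T$ differs from the run at every position. If $p_1, \ldots, p_{j-1}$ visits $S$ exactly $k$ times, Lemma~\ref{lma:pairs} gives $j - 1 < (k + r + 1) B$, i.e.\ $k \geq \lceil j / B \rceil - r - 1$. Therefore,
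\begin{equation*}
\sum_{q \neq q_T} z_q \leq L \beta \sum_{j \geq 1} \theta^{\max\{0, \lceil j / B \rceil - r - 1\}} = (1 - C) B \Big( r + \frac{1}{1 - \theta} \Big) = (1 - C) \tau = \frac{1}{12 L}.
\end{equation*}
We give the output $q$ the score $z_q$ and the address $a$ the score $\sum_{\kappa(q) = a} z_q$. On $F(w)$, the output $\Delta(w)$ and the address $\kappa(\Delta(w))$ then lead all other labels by at least $1/(4L)$. By induction and Lemma~\ref{lma:fresh}, the RMM reproduces the controller and thus tracks $\A$. For two states with different labels, the difference between the scores of these labels is at least $1/(4L)$ at one and at most $-1/(4L)$ at the other. Since this difference has coefficients in $\{-1, 0, 1\}$, the states are at least $1/(2L)$ apart.

b) For $s \in \{0, 1\}^k$, consider the machine that keeps the time $t$ and the parity of $\sum_{i \leq t} s_i x_i$ up to $t = k$ and stays put afterwards. It has at most $2k + 1$ states. No state repeats up to time $k$, so a tracking RMM performs no read, and $\vec h_k = F(w)$ for every input $w \in \{0, 1\}^k$. The difference between the scores of the two final states, slightly shifted to remove ties, is an affine function with sign $(-1)^{\langle s, w \rangle}$ at $F(w)$. For $s = 0$, we take a constant. The values of these functions form a matrix of rank at most $n + 1$. By Forster's theorem \cite{Forster}, every real matrix with the sign pattern $\big((-1)^{\langle s, w \rangle}\big)_{s, w \in \{0,1\}^k}$ has rank at least $2^{k/2}$.
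\end{proof}
\end{thm}

The reservoir in a) depends on $\A$, which departs from the usual practice of reservoir computing. Part b) shows that this cannot be avoided if we want both linear classifiers and polynomial size.

\subsection{Simulating Only the Outputs}

Let $\nu(\A)$ be the least number of rows of a robust RMM that simulates $\A$, so that $\nu(\A) \leq \mu(\A)$. An RMM that only simulates may keep part of the state in its memory without ever showing it in $\vec h_t$. We first prove that this does not help for strongly connected machines.

\begin{thm}\label{thm:connected}
If $\A$ is reduced and strongly connected, then $\nu(\A) = \mu(\A)$.
\begin{proof}
By Lemma~\ref{lma:transfer}a, some controller with $r = \nu(\A)$ rows and some horizon $\tau$ simulates $\A$. Choose an input $u$ that writes as many rows as possible. On extensions of $u$, the memory never changes.

Suppose that two extensions of $u$ have $\sim_\tau$-equivalent current words. After one more letter, both receive the same address, so both append the letter or both read the same row. Hence, the current words stay equivalent, and the outputs agree under every continuation. Since $\A$ is reduced, both extensions lead to the same state of $\A$.

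Let $S$ be the set of states reached by those extensions of $u$ whose last address is nonzero. By the previous paragraph, each row accounts for at most one state, so $|S| \leq r$. If a twin cycle $(p, p', w)$ avoided $S$, we could extend $u$ to reach $p$ and $p'$, respectively, and then append $w^\tau$ with all addresses zero. Both current words would end in $w^\tau$, which gives the contradiction $p = p'$. So $S$ is an anchor set and $\mu(\A) \leq r$.
\end{proof}
\end{thm}

For other machines, $\nu(\A)$ can be much smaller than $\mu(\A)$ (see Section~\ref{sec:examples}). It is then not obvious that $\nu(\A)$ can be computed at all, because ever longer horizons might save further rows. We show that this cannot happen beyond an explicit bound. The idea is to feed a controller with a virtual input in which suitable factors are repeated until they fill its window. Pumping of this kind was used by Salo and Törmä \cite{Salo} to bound the radius of right inverses of block maps, and the invariant we attach to words comes from the prefix expansion of semigroups \cite{Expansion}. The difficulty in our setting is that a controller cannot look ahead and that the inserted letters must not trigger a memory access.

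\begin{thm}\label{thm:computable}
Let $N = 3 \cdot \big( L^L 2^{L^L} \big)!$. If a robust RMM with $r$ rows simulates $\A$, then so does a controller with $r$ rows and horizon $\tau^* = (2r + 1)(N + 2)$. Consequently, $\nu(\A)$ is computable from $\A$.
\begin{proof}
By Lemma~\ref{lma:transfer}a, some controller $(\hat c, \hat g)$ with $r$ rows and some horizon $\tau \geq 1$ simulates $\A$. By Lemma~\ref{lma:fresh}, we may change its unused values such that both maps are constant on every class of $\sim_\tau$.

\emph{Notation.} A word $v$ is \emph{silent after} $y$ if $\hat c(yv') = 0$ for all nonempty prefixes $v'$ of $v$. An \emph{exit} of $y$ is a word $vx$ with $x \in \Sigma$, $v$ silent after $y$, and $\hat c(yvx) > 0$. Let
\begin{equation*}
X(y) = \{ \delta_v \mid v \text{ is an exit of } y \}, \qquad P(v) = \{ \delta_{v'} \mid v' \text{ is a nonempty prefix of } v \}.
\end{equation*}
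If $P(v) \cap X(y) = \emptyset$, then $v$ is silent after $y$, because otherwise one of its prefixes would be an exit.

We call a nonempty word $e$ \emph{stable} if $\delta_{ee} = \delta_e$ and $P(ee) = P(e)$. In that case, $\delta_{v e^i} = \delta_{ve}$ and $P(v e^i) = P(ve)$ for all $v$ and all $i \geq 1$. Every word of length $N$ has a stable factor. To see this, color each pair of its $N + 1$ cut positions with $(\delta_v, P(v))$, where $v$ is the factor in between. A complete graph with at least $3 \cdot k!$ vertices and $k$ edge colors contains a monochromatic triangle \cite{Ramsey}. So there are adjacent factors $e, e'$ such that $e$, $e'$, and $ee'$ have the same color. The color of a concatenation is determined by the colors of its parts, so $ee$ has this color as well.

\emph{Construction.} We assign a pair of words to every word. The pair of $\varepsilon$ is $(\varepsilon, \varepsilon)$. If $w$ has the pair $(y, s)$, the pair of $wx$ is given by the first applicable rule:
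\begin{enumerate}
\item[(i)] If $\delta_{sx} \in X(y)$, take $(yv, \varepsilon)$, where $v$ is the first exit of $y$ with $\delta_v = \delta_{sx}$ in some fixed enumeration of $\Sigma^*$.
\item[(ii)] If $sx = s_1 e$ with $s_1 \neq \varepsilon$ and $e$ stable, take $(y s_1 e^\tau, e)$ for the shortest such $e$.
\item[(iii)] Otherwise, take $(y, sx)$.
\end{enumerate}
We set $\phi(w) = ys$ and define the new controller as $(\hat c \circ \phi, \hat g \circ \phi)$.

We show by induction that every pair satisfies $P(s) \cap X(y) = \emptyset$. This is trivial for $s = \varepsilon$. If rule (i) does not apply, then $P(sx) \cap X(y) = \emptyset$, which settles rule (iii). For rule (ii), we have $P(s_1 e^{\tau + 1}) = P(sx)$, so $s_1 e^{\tau + 1}$ is silent after $y$. Suppose that $y s_1 e^\tau$ had an exit $v$ with $\delta_v = \delta_{e'}$ for a nonempty prefix $e'$ of $e$. Then $s_1 e^\tau v$ would be an exit of $y$ with the map $\delta_{s_1 e^\tau e'} \in P(sx)$, a contradiction. This completes the induction. In particular, $s$ is always silent after $y$, so a nonempty word has a nonzero new address exactly if its last letter uses rule (i).

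\emph{Correctness.} Let $u$ be empty or have a nonzero new address, so that its pair is $(\phi(u), \varepsilon)$. Let $v$ be a continuation of $u$ in which at most the last letter uses rule (i). Rules (ii) and (iii) extend $ys$ by the silent words $x e^\tau$ and $x$, respectively, and rule (i) replaces $sx$ by an exit of $y$. In all three cases, the part after $y$ has the map $\delta_{sx}$. By induction, $\phi(uv) = \phi(u) v^*$ for a word $v^*$ with $\delta_{v^*} = \delta_v$. This word is an exit of $\phi(u)$ if rule (i) is used, and is silent after $\phi(u)$ otherwise.

Now run the new controller on any input, and cut this input into blocks $v_1, \ldots, v_k$ after each letter that causes a nonzero address. At the start of each block, the current word is empty or stored, so the previous paragraph yields words $v_1^*, \ldots, v_k^*$. Run the old controller on $v_1^* \cdots v_k^*$. We claim that, at the start and after each block, its current word and its stored words are the $\phi$-images of those of the new controller. This holds at the start because $\phi(\varepsilon) = \varepsilon$. It is preserved because neither controller accesses the memory inside a block and both produce the same address at its end. So the new controller outputs $\rho(\Delta(v_1^* \cdots v_k^*)) = \rho(\Delta(v_1 \cdots v_k))$, as required.

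\emph{Horizon.} The \emph{summary} of a word with pair $(y, s)$ consists of $s$ and the $\sim_\tau$-class of $y$. The exits of $y$ depend only on this class. Hence, the summary of $w$ determines its new address and output and, together with $x$, the summary of $wx$.

We claim that, if a word $v$ of length $N + 1$ is read without using rule (i), the resulting summary depends only on $v$. Among the occurrences of stable factors in $v$ that start as late as possible, let $e$ be the shortest. It does not start at the first letter of $v$, because the last $N$ letters contain a stable factor. The word $s$ is always a suffix of what has been read. During $v$, its start moves only by rule (ii), namely to the right, to the start of a stable factor that has just been completed. So $s$ starts strictly before $e$ until $e$ is completed. At that moment, rule (ii) selects $e$ and yields $y \sim_\tau e^\tau$ and $s = e$. For the rest of $v$, only rule (iii) applies, because no stable factor starts later. This proves the claim.

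Now consider two words in the set $E^+$ of the new controller with a common suffix of length $\tau^*$. Among the first $\tau^* - 1$ letters of this suffix, at most $2r$ use rule (i) in one of the words. At least $(2r + 1)(N + 1)$ letters remain, in at most $2r + 1$ intervals, so one interval has at least $N + 1$ letters. After these letters, the two summaries agree, and they continue to agree until the end. So the new controller has horizon $\tau^*$.

\emph{Computability.} For each $r < L$, there are finitely many controllers with outputs in $\Gamma$ that are constant on the classes of $\sim_{\tau^*}$. Each of them is a Moore machine whose state lists the classes of the current and the stored words, so we can test it for equivalence with $\A$. By the above and Lemma~\ref{lma:transfer}b and c, the least $r$ with a successful test is $\nu(\A)$.
\end{proof}
\end{thm}

\section{Examples and Results}

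In this section, we evaluate the anchor number on several tasks and then determine the cost of using as few rows as possible. All statements are analytical.

\subsection{Example Tasks}\label{sec:examples}

\paragraph{shift register} The state consists of the last $k$ input bits. There is no twin cycle, so $\mu = 0$ although $L = 2^k$.

\paragraph{clock} The state is the input length modulo $L \geq 2$. Twin cycles exist, but every cycle visits every state. So $\mu = 1$, whereas the construction of \cite{RMM} uses $L$ rows. Here, Theorem~\ref{thm:main}b applies with $\tau' = 2L - 1$.

\paragraph{counter} The state is the number of ones modulo $L$, which for $L = 2$ is the latch task of \cite{RMM}. Any two states form a twin cycle with the letter zero, so $\mu = L - 1$. By Theorem~\ref{thm:connected}, this many rows are needed even to decide whether the count is zero. Hence, the worst case over all machines is exactly $L - 1$, already for binary inputs and outputs.

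\paragraph{shift register with clock} The state consists of the last $k$ bits and the parity of the input length. This machine is strongly connected. The shift register has at least $2^k / k$ disjoint cycles, given by the rotations of its content, and each of them, traversed twice, yields a twin cycle. So $\mu \geq 2^k / k$, although the two parts alone need zero rows and one row. This is the cost of overwriting the entire reservoir state in a read.

\paragraph{first letter recall} The alphabet is $\{1, \ldots, k, ?\}$. The machine echoes each number and answers each question mark with the first letter of the input. Apart from the start, its states are the pairs of first letter and last output. For numbers $i \neq i'$ and $j$, the letter $j$ fixes both $(i, j)$ and $(i', j)$. So an anchor set contains at least $k(k - 1)$ of these $k^2$ states, and hence $k - 1$ with the same first letter, which gives $\mu \geq k - 1$. By contrast, $\nu \leq 1$: we assign the address one to words that have length one or end in a question mark, and output the last letter of the current word. Thus, Theorem~\ref{thm:connected} fails without strong connectivity.

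\subsection{The Cost of Optimal Memory}

\begin{thm}\label{thm:np}
Given $\A$ and $r$, deciding whether $\mu(\A) \leq r$ is NP-complete, and deciding whether $\nu(\A) \leq r$ is NP-hard.
\begin{proof}
A set $S$ is an anchor set exactly if the transition graph on ordered pairs of distinct states outside of $S$ is acyclic. Its height is the weight of a heaviest path in the acyclic graph of components, where $Z$ has weight $|S \cap Z|$. So the first problem is in NP.

For hardness, we reduce from vertex cover \cite{Karp}. We use the vertices of a graph as states and the identity as output function. For each vertex, we add a letter that sends all states to it. For each edge $\{p, q\}$, we add a letter that fixes $p$ and sends all other states to $q$. Each edge then is the state set of a twin cycle. Conversely, after its first letter, every twin cycle is in two distinct states, which must be the ends of an edge. So the anchor sets are exactly the vertex covers. The machine is reduced and strongly connected, so $\mu(\A) = \nu(\A)$ is the size of a smallest vertex cover.
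\end{proof}
\end{thm}

Finally, we show that the order of $\tau$ in Theorem~\ref{thm:main}a is optimal among bounds that do not depend on the alphabet.

\begin{thm}\label{thm:cubic}
For every $k \geq 1$, there is a machine $\A$ with $4k + 2$ states that no controller with $\mu(\A)$ rows and horizon $k^3$ tracks.
\begin{proof}
The states are $p_1, p'_1, \ldots, p_k, p'_k$ and the elements of $A = \{s_0, s'_0, \ldots, s_k, s'_k\}$, with start state $s_0$. For $i = 1, \ldots, k$, list all pairs $(p_j, p'_l)$ in lexicographic order, followed by $(s_i, s'_i)$. This gives a sequence $(b_0, b'_0), \ldots, (b_T, b'_T)$ with $T = k(k^2 + 1) - 1 \geq k^3$. The alphabet contains, for each state, a letter that sends all states to it. It further contains one letter that fixes each state of $A$, and letters $x_1, \ldots, x_T$, where $x_t$ maps $b_{t-1}$ to $b_t$ and $b'_{t-1}$ to $b'_t$. All other transitions lead to $s_0$.

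Because one letter fixes $A$, every anchor set contains at least $2k + 1$ states of $A$. Conversely, $A \setminus \{s'_0\}$ is an anchor set, because any transition between two pairs of distinct states outside of it uses a letter $x_t$ and advances in the lexicographic order. As $\A$ is strongly connected, $\mu(\A) = 2k + 1$.

Suppose that a controller with $2k + 1$ rows and horizon $k^3$ tracks $\A$, and define $R$ as in the proof of Theorem~\ref{thm:main}c. Every input has an extension $u$ after which $R$ cannot grow, and tracking implies $|R(u)| \leq 2k + 1$. Further, $R(u)$ is an anchor set. Otherwise, we could extend $u$ to either side of a twin cycle that avoids $R(u)$ and repeat its word $k^3$ times with all addresses zero, obtaining equivalent current words for different states. It follows that $R(u) \subseteq A$, so nonzero addresses only ever occur in states of $A$.

Now consider the two inputs that move to $b_0$ and $b'_0$, respectively, with one letter and continue with $x_1 \cdots x_T$. Neither visits a state of $A$ twice, so neither causes a read. Both are therefore fresh. They share a suffix of length $k^3$ but lead to $s_k \neq s'_k$, which contradicts the horizon.
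\end{proof}
\end{thm}

\section{Conclusion}

We have shown that the memory a robust RMM needs to track a Moore machine is exactly the anchor number of that machine, and that this optimum is compatible with linear classifiers and $mL$ neurons. When only outputs matter, the same formula holds for reduced, strongly connected machines, and the optimum is computable in general. Minimal memory has a price: it is NP-hard to find, and the reservoir may have to resolve cubically many letters. Our horizon bound for general output simulation is triply exponential, and we leave the exact complexity of computing $\nu$ open. Another open question is whether small anchor sets can be learned from input and output data alone.

\end{document}
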